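# A Short Proof of the Post-Selection PCA Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-class clustering from an $n\times p$ matrix $X=y\mu'+Z$ with standard Gaussian noise, where PCA is applied to the columns that pass a $\chi^2$ screening at a non-random threshold. The Post-selection PCA theorem of [Wang 2014] describes the leading eigenvector: up to scaling, it is a Signal-to-Noise Ratio (SNR) times the label vector $y$, plus a standard Gaussian vector, plus a small remainder.

We give a short proof, in which the remainder is zero. It assumes that $\log p=o(n)$, that $\|y\|^2/n$ is bounded away from zero, that the threshold is at most $\sqrt{n/2}$, and that the SNR grows faster than $\log p$. The proof needs no special random matrix theory for selected columns, because screening does not change the distribution of their directions orthogonal to $y$.

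The statement printed in [Wang 2014] needs two amendments. The SNR must contain $\|y\|^2$ in place of $n$, and the condition $n\to\infty$ must read $n/\log p\to\infty$. We show by an example that neither can be avoided.

## 1 Introduction

### 1.1 Background

Suppose that $p$ features are measured on $n$ subjects from two classes, and that

$$X=[x_1,\dots,x_p]=y\mu'+Z,\qquad Z_{ij}\overset{iid}{\sim}N(0,1). \tag{1.1}$$

The vectors $y\in R^n$ and $\mu\in R^p$ are non-random, and the signs of $y$ are the class labels. In [Wang 2014] each $y_i$ equals $1-\delta$ or $-\delta$ for a fixed $\delta\in(0,1)$, so $\|y\|^2\asymp n$.

Given a threshold $t$, post-selection PCA forms

$$T_j=\frac{\|x_j\|^2-n}{\sqrt{2n}},\qquad H=\sum_{j=1}^p 1\{T_j\ge t\}\,x_jx_j',$$

and estimates the labels by the signs of the leading eigenvector $\xi$ of $H$. Theorem 4.2.1 of [Wang 2014] gives an expansion

$$\xi\propto (1+o(1))\,S\,y+z+rem,\qquad z\sim N(0,I_n),\quad \|rem\|^2=o(n), \tag{1.2}$$

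with an explicit non-random coefficient $S$. The thesis builds its choice of threshold on this expansion, and it is the result we reprove.

### 1.2 Literature review

The argument in [Wang 2014] occupies Chapter 2 and Sections 4.4, 4.7.1–4.7.9 and 4.7.20 of the thesis. It characterizes $\xi$ through three resolvent forms, and separates the cases of more and fewer than $n$ selected features. It then estimates conditional densities of selected columns, expands central and non-central $\chi^2$ laws, and decouples each row from the selection.

[Jin 2016, (1.12)] quotes the expansion with an entrywise small remainder, and refers for its proof to a companion manuscript that we have not seen. In a rare and weak signal model, [Jin 2017] uses post-selection random matrix theory to determine when the angle between $\xi$ and $y$ tends to zero. [Chen 2023] studies label recovery in such a model, using an entrywise eigenvector bound. Without selection, the square of the SNR below governs the clustering error in [Abbe 2020].

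Our ingredients have earlier sources.

- In Gaussian spiked models, the part of a sample eigenvector orthogonal to the signal has a uniform direction ([Paul 2007, Theorem 6], [Löffler 2019, Lemma 4.4]). [Lebeau 2024] derives Gaussian fluctuations from this invariance.
- The block form of the eigenvector equation is used in [Paul 2007].
- Lemma 3.2 is a form of the moment identities of [Bock 1975].
- The net argument in Lemma 3.4(b) is the standard one of [Vershynin 2010], on which [Wang 2014] and [Jin 2017] also draw.

What we add is the reduction of the post-selection problem to these elementary facts. All four lemmas are proved below.

### 1.3 Key idea of the approach

A rotation about $y$ preserves the law of $X$ and the set of selected features. This alone produces the Gaussian vector in (1.2), so only the angle between $\xi$ and $y$ has to be computed.

To compute it, condition on two numbers per column: its coordinate along $y$ and its distance from the line through $y$. The selection is then fixed, while the remaining directions are still independent and uniform. Selection thus enters only through scalar sums, and one exact identity gives the mean that matters.

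### 1.4 Content

Section 2 states the theorem and compares it with the printed version. Section 3 derives it from four lemmas, and Section 4 discusses its scope. Section 5 proves the lemmas and verifies the example.

## 2 Main results

### 2.1 Post-selection Signal-to-Noise Ratio

Throughout, $p\to\infty$, and $(n,t,y,\mu)$ are non-random and depend on $p$. Put

$$\pi_j=P(T_j\ge t),\qquad F=\sum_{j=1}^p\pi_j,\qquad W=\sum_{j=1}^p\mu_j^2\pi_j,\qquad SNR=\frac{W}{\sqrt{F/\|y\|^2+W}}.$$

In the notation of the thesis, $F=p\widetilde F_p(t)$ and $W=p\widetilde W_p(t)$.

**Theorem 2.1 (Post-selection PCA).** *In Model (1.1), suppose that $\|y\|^2/n$ is bounded away from zero and that*

$$\log p=o(n),\qquad t\le\sqrt{n/2},\qquad SNR/\log p\to\infty .$$

*Then there is a vector $z\sim N(0,I_n)$, on the same probability space as $X$, such that with probability $1-O(p^{-2})$ the largest eigenvalue of $H$ is simple and*

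$$\xi\propto(1+o(1))\,SNR\cdot y+z .$$

*Here $o(1)$ is a scalar bounded in absolute value by a non-random sequence tending to zero.*

No sparsity or boundedness of $\mu$ is assumed, and no relation between $F$ and $n$.

### 2.2 Comparison with the printed statement

Theorem 4.2.1 of [Wang 2014] asserts (1.2), with probability $1-o(1/p)$, for

$$S=\widetilde{SNR}=\frac{W}{\sqrt{F/n+W}} .$$

Its hypotheses are, for positive constants $a$ and $c$,

$$n\to\infty,\qquad a\sqrt{\log p}<t<\sqrt{2\log p},\qquad p^{-c}\,\widetilde{SNR}\to\infty. \tag{2.1}$$

For its label vectors, $SNR\asymp\widetilde{SNR}$. So when $\log p=o(n)$, (2.1) implies the hypotheses of Theorem 2.1, which allows more thresholds and a smaller SNR, and has $rem=0$.

Two differences remain. First, we have $\|y\|^2$ in place of $n$. The last display of Section 4.4.3 of the thesis also has $\|y\|^2$, which becomes $n$ only in the next sentence. Second, we assume $\log p=o(n)$. This holds in the rare and weak model of the thesis, where $n$ is a power of $p$. Both amendments are forced.

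**Proposition 2.2.** *Let $n\to\infty$ with $n\le p^{1/10}$, and let $\|y\|^2\asymp n$. Take $t=\sqrt{\log p}$ and $\mu_j=p^{-1/20}/\|y\|$ for all $j$. Then (2.1) holds, but (1.2) cannot hold with probability tending to one in any of the following cases.*

*(a) $S=\widetilde{SNR}$, $\log p=o(n)$, and $y_i=\pm1/2$.*

*(b) $S=SNR$ and $n=O(\log p)$.*

*(c) $S=\widetilde{SNR}$ and $n=o(\log p)$.*

By (b), applied along a subsequence, the expansion has a counterexample for every sequence $n\to\infty$ that Theorem 2.1 excludes. The proposition is not used in the proof of the theorem.

## 3 Proof of Theorem 2.1

### 3.1 Notations

Write

$$L=\log p,\quad d=n-1,\quad u=y/\|y\|,\quad \theta_j=\|y\|\mu_j,\quad G=\sum_j\theta_j^2\pi_j=\|y\|^2W .$$

All $o(\cdot)$ and $O(\cdot)$ terms have non-random bounds that are uniform in $j$, and $K$ denotes an absolute constant that may change from line to line. Since $\|y\|\,SNR=G/\sqrt{F+G}$, the hypotheses give

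$$L\sqrt{n(F+G)}=o(G),\qquad\text{and hence}\qquad nL^2=o(G). \tag{3.1}$$

Decompose each column as

$$x_j=\alpha_ju+r_j\omega_j .$$

Here $\alpha_j\sim N(\theta_j,1)$, $r_j\ge0$ with $r_j^2\sim\chi_d^2$, and $\omega_j$ is uniform on the unit sphere of $u^\perp\cong R^d$. All these variables are independent. The selection indicator

$$J_j=1\{T_j\ge t\}=1\{\alpha_j^2+r_j^2\ge n+\sqrt{2n}\,t\}$$

does not involve $\omega_j$. With respect to $R^n=Ru\oplus u^\perp$,

$$H=\begin{pmatrix}A&b'\\ b&M\end{pmatrix},\qquad A=\sum_jJ_j\alpha_j^2,\quad b=\sum_jJ_j\alpha_jr_j\omega_j,\quad M=\sum_jJ_jr_j^2\omega_j\omega_j' .$$

Finally, let $m=\sum_jJ_j$ and $\kappa=\sum_jJ_jr_j^2/d$, and define the events

$$\Omega_j=\{|\alpha_j-\theta_j|\le5\sqrt L,\ \ |r_j-\sqrt d|\le5\sqrt L\}.$$

On $\Omega_j$ we have $r_j^2=(1+o(1))d$, because $L=o(n)$.

### 3.2 Some useful lemmas

The first lemma reduces the theorem to the length of one vector.

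**Lemma 3.1 (Symmetry).** *There is a vector $z\sim N(0,I_n)$ with the following property. Whenever the largest eigenvalue of $H$ is simple and $\xi\propto u+h$ with $0\ne h\perp u$,*

$$\xi\propto\Big(\frac{r_1}{\|h\|}-(\alpha_1-\theta_1)\Big)u+z .$$

The next two lemmas concern only the scalars $(\alpha_j,r_j)$.

**Lemma 3.2 (An identity).** *Let $\alpha\sim N(\theta,1)$ and $r^2\sim\chi_d^2$ be independent, and let $J=1\{\alpha^2+r^2\in B\}$ for a Borel set $B\subset[0,\infty)$. Then*

$$E\Big[\Big(\alpha^2-\frac{r^2}{d}\Big)J\Big]=\theta^2\,E\Big[\frac{r^4}{d(d+2)}\,J\Big].$$

**Lemma 3.3 (Scalar sums).** *Under the conditions of Theorem 2.1, with probability $1-O(p^{-2})$, all the events $\Omega_j$ hold and*

$$m=F+o(G),\qquad A-\kappa=(1+o(1))G .$$

The last lemma concerns only the directions, and involves no selection.

**Lemma 3.4 (Uniform directions).** *Fix $c\in R^p$.*

*(a) For $0<\epsilon\le1$, with probability at least $1-2e^{-d\epsilon^2/16}$,*

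$$\Big|\,\Big\|\sum_jc_j\omega_j\Big\|^2-\|c\|^2\Big|\le\epsilon\|c\|^2 .$$

*(b) If $\max_j|c_j|\le2$ and $c$ has at most $k$ nonzero entries, then with probability at least $1-2e^{-d}$,*

$$\Big\|\sum_jc_j(d\,\omega_j\omega_j'-I_d)\Big\|\le64\sqrt{d(k+d)} .$$

### 3.3 The largest eigenvalue of $H$ and its eigenvector

Condition on all the pairs $(\alpha_j,r_j)$, within the event of Lemma 3.3. Then $\kappa=(1+o(1))m$, so

$$A=\kappa+(A-\kappa)=(1+o(1))(F+G).$$

Apply Lemma 3.4(a) with $c_j=J_j\alpha_jr_j$ and $\epsilon=6\sqrt{L/d}$, noting that $\|c\|^2=(1+o(1))dA$. Apply Lemma 3.4(b) with $c_j=J_jr_j^2/d$ and $k=m$. By (3.1), with conditional probability $1-O(p^{-2})$,

$$\|b\|=(1+o(1))\sqrt{n(F+G)}=o(G),\qquad \|M-\kappa I_d\|\le64\sqrt{d(m+d)}=o(G).$$

Therefore

$$\|H-\kappa I_n-Guu'\|=o(G). \tag{3.2}$$

By Weyl's inequality, the largest eigenvalue $\lambda_1$ of $H$ is simple and equals $\kappa+(1+o(1))G$. Hence all eigenvalues of $\lambda_1I_d-M$ are $(1+o(1))G$.

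Write $\xi=\xi_0u+\xi_\perp$ with $\xi_\perp\perp u$. The second block row of $H\xi=\lambda_1\xi$ reads $(\lambda_1I_d-M)\xi_\perp=\xi_0b$. So $\xi_0\neq0$, and $\xi\propto u+h$ with $h=(\lambda_1I_d-M)^{-1}b$. Thus

$$\|h\|=(1+o(1))\frac{\|b\|}{G}=(1+o(1))\frac{\sqrt n}{\|y\|\,SNR}. \tag{3.3}$$

On $\Omega_1$ we have $r_1=(1+o(1))\sqrt n$ and $|\alpha_1-\theta_1|\le5\sqrt L=o(\|y\|\,SNR)$. Lemma 3.1 now gives

$$\xi\propto(1+o(1))\,\|y\|\,SNR\cdot u+z=(1+o(1))\,SNR\cdot y+z .\qquad\square$$

## 4 Discussion

Since there is no remainder, Theorem 2.1 controls every coordinate of $\xi$. Suppose in addition that $n\le p$ and that $\min_i|y_i|$ is bounded away from zero. Then $\max_i|z_i|\le3\sqrt L=o(SNR)$ with probability $1-O(p^{-2})$. With that probability, the signs of $\xi$ recover all the labels, up to exchanging the two classes.

The proof uses the Gaussian noise and the fact that selection depends only on column norms. It does not cover Kolmogorov–Smirnov screening. We also do not revisit the results of the thesis on the phase diagram and on the Higher Criticism threshold.

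## 5 Proofs

We use three textbook facts. For (F1) and (F3), see [Vershynin 2010].

- **(F1)** If $r^2\sim\chi_d^2$ and $r\ge 0$, then $P(|r-\sqrt d|>1+x)\le2e^{-x^2/2}$ for $x\ge0$.
- **(F2)** (Bernstein's inequality.) If the $Y_j$ are independent and $|Y_j|\le B$, then with probability at least $1-2p^{-2}$,
$$\Big|\sum_j(Y_j-EY_j)\Big|\le K\Big(\sqrt{L\textstyle\sum_jEY_j^2}+BL\Big).$$
- **(F3)** There is a set $\mathcal N$ of at most $9^d$ unit vectors such that $\|D\|\le2\max_{a\in\mathcal N}|a'Da|$ for every symmetric $d\times d$ matrix $D$.

### 5.1 Proof of Lemma 3.1

Let $v=h/\|h\|$ on the event described in the lemma, and $v=\omega_1$ elsewhere. Define

$$z=(\alpha_1-\theta_1)u+r_1v .$$

Multiplying $u+h$ by $r_1/\|h\|$ gives the stated formula.

Let $Q$ be orthogonal with $Qu=u$. Replacing $X$ by $QX$ preserves its law and all the $(\alpha_j,r_j,J_j)$. It sends $H$ to $QHQ'$ and $v$ to $Qv$. So $z$ has the same law as $(\alpha_1-\theta_1)u+r_1Qv$.

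This remains true if $Q$ is drawn, independently of $X$, from the Haar measure on such matrices. Then $Qv$ is uniform on the unit sphere of $u^\perp$ and independent of $X$. Hence $z$ has the law of $(\alpha_1-\theta_1)u+r_1\omega_1$, which is the first column of $Z$. $\square$

### 5.2 Proof of Lemma 3.2

As functions of $B$, both sides are finite signed measures on $[0,\infty)$. By uniqueness of Laplace transforms, it suffices to prove the identity with $J$ replaced by $e^{-\lambda(\alpha^2+r^2)}$, for $\lambda\ge0$.

Tilt the law of $(\alpha,r)$ by this weight, and put $w=1/(1+2\lambda)$. Under the tilted law, $\alpha\sim N(w\theta,w)$ and $r^2\sim w\chi_d^2$. So $\alpha^2-r^2/d$ and $\theta^2r^4/(d(d+2))$ both have mean $w^2\theta^2$. $\square$

### 5.3 Proof of Lemma 3.3

By (F1) and the normal tail bound, $P(\Omega_j^c)\le4p^{-8}$. By (F2) and (3.1), with probability $1-O(p^{-2})$,

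$$|m-F|\le K(\sqrt{LF}+L)=o(G).$$

When all the $\Omega_j$ hold, $A-\kappa$ is the sum of the independent variables

$$Y_j=(\alpha_j^2-r_j^2/d)\,J_j\,1_{\Omega_j}.$$

Suppose first that $\theta_j^2>4n$. On $\Omega_j$ we have $\alpha_j^2=(1+o(1))\theta_j^2\ge2n$, so $J_j=1$ because $t\le\sqrt{n/2}$. Thus $\pi_j=1-o(1)$, and $Y_j=(1+o(1))\theta_j^2\pi_j$ on $\Omega_j$.

Suppose next that $\theta_j^2\le4n$. Both $\alpha_j^2-r_j^2/d$ and $\theta_j^2r_j^4/(d(d+2))$ have second moment $O(n^2)$. By the Cauchy–Schwarz inequality, inserting $1_{\Omega_j}$ changes each side of Lemma 3.2 by $O(np^{-4})$. Since $r_j^4/(d(d+2))=1+o(1)$ on $\Omega_j$,

$$EY_j=(1+o(1))\theta_j^2\pi_j+O(np^{-4}).$$

Also $|Y_j|\le K(\theta_j^2+L)J_j$, which gives $|Y_j|\le Kn$ and $EY_j^2\le Kn(\theta_j^2+L)\pi_j$. By (F2) and (3.1), with probability $1-O(p^{-2})$, the sum of these $Y_j$ differs from its mean by at most

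$$K\big(\sqrt{nL(G+LF)}+nL\big)=o(G).$$

Adding the two groups of indices gives $A-\kappa=(1+o(1))G$. $\square$

### 5.4 Proof of Lemma 3.4

Fix a unit vector $a\in R^d$, and put $V_j=\sqrt d\,a'\omega_j$. Then $g=r_jV_j/\sqrt d$ is standard normal, and $E[g^2\mid V_j]=V_j^2$. By Jensen's inequality, $E\psi(V_j^2)\le E\psi(g^2)$ for convex $\psi$ on $[0,\infty)$. Take $\psi(x)=\cosh(\lambda\sqrt x)$ and $\psi(x)=e^{\lambda(x-1)}$. Since $V_j$ is symmetric, we get

$$Ee^{\lambda V_j}\le e^{\lambda^2/2}\quad(\lambda\in R),\qquad Ee^{\lambda(V_j^2-1)}\le\frac{e^{-\lambda}}{\sqrt{1-2\lambda}}\le e^{2\lambda^2}\quad(|\lambda|\le\tfrac14). \tag{5.1}$$

(a) We may assume $\|c\|=1$. Let $b_i=\sum_{j\le i}c_j\omega_j$. The sequence $\|b_i\|^2-\sum_{j\le i}c_j^2$ is a martingale with increments $2c_i\omega_i'b_{i-1}$. Stop it when its absolute value first exceeds $\epsilon$, or at time $p$, and call the stopped value $N$.

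Every step taken has $\|b_{i-1}\|^2\le2$. So (5.1), applied conditionally at each step, gives $Ee^{\lambda N}\le e^{4\lambda^2/d}$. Markov's inequality with $\lambda=\pm d\epsilon/8$ yields $P(|N|>\epsilon)\le2e^{-d\epsilon^2/16}$, which proves (a).

(b) Let $D$ be the matrix in question, so that $a'Da=\sum_jc_j(V_j^2-1)$. By (5.1), $Ee^{\lambda a'Da}\le e^{8k\lambda^2}$ for $|\lambda|\le1/8$. Taking $\lambda=\pm\frac18\sqrt{d/(k+d)}$ gives

$$P\big(|a'Da|>32\sqrt{d(k+d)}\big)\le2e^{-4d+d/8}.$$

A union bound over the set $\mathcal N$ of (F3) proves (b). $\square$

This completes the proof of Theorem 2.1.

### 5.5 Proof of Proposition 2.2

Let $\phi$ be the acute angle between $\xi$ and $y$. If $S\to\infty$ and (1.2) holds with probability tending to one, then projecting on $u$ and on $u^\perp$ gives

$$S\,\|y\|\,n^{-1/2}\tan\phi\to1\quad\text{in probability}. \tag{5.2}$$

We show that (5.2) fails. The columns are identically distributed, so we drop the index $j$. Put $\theta=p^{-1/20}$, $s=n+\sqrt{2nL}$ and $\pi_0=P(\chi_n^2\ge s)$.

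**The hypotheses.** The $\chi_n^2$ density $f$ has its mode at $k=n-2$, with $f(k)\ge1/(K\sqrt n)$. For $x\ge0$,

$$f(k+x)/f(k)=(1+x/k)^{k/2}e^{-x/2}\ge e^{-x^2/(4k)} .$$

Integrating $f$ over $[s,s+\sqrt n]$ gives $\pi_0\ge p^{-1/2-o(1)}$.

Let $E_0$ denote expectation for a column $x\sim N(0,I_n)$. Its length and direction are independent. So for each of the quartic forms $q=r^4$, $\alpha^2r^2$ and $\|x\|^4$,

$$E_0[qJ]=\nu\,E_0q,\qquad\text{where}\quad \nu=\frac{E_0[\|x\|^4J]}{n(n+2)}\ge\frac{\pi_0s^2}{(n+1)^2}.$$

The likelihood ratio $e^{\theta\alpha-\theta^2/2}$ is $1+o(1)$ on $\{|\alpha|\le L\}$. The complement has probability $O(e^{-L^2/4})$ under both laws, and is negligible by Cauchy–Schwarz. Hence

$$F\sim p\pi_0,\qquad E[qJ]\sim\nu\,E_0q . \tag{5.3}$$

Since $G=\theta^2F=o(F)$,

$$R:=\frac{\|y\|\,SNR}{\sqrt n}\sim\theta^2\sqrt{\frac{p\pi_0}{n}}\ge p^{1/10-o(1)},\qquad \frac{SNR}{\widetilde{SNR}}\sim\frac{\|y\|}{\sqrt n}.$$

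In particular, (2.1) holds.

**Case (a).** Theorem 2.1 gives (5.2) with $S=SNR$. Here $\widetilde{SNR}\sim2\,SNR$, so (5.2) fails with $S=\widetilde{SNR}$.

**Cases (b) and (c).** We have $EH=(E\kappa)I_n+\Gamma uu'$, where $\Gamma=E(A-\kappa)$. By Lemma 3.2 and (5.3),

$$\Gamma\sim p\theta^2\nu,\qquad E\|b\|^2\sim pn\nu,\qquad E\|H-EH\|_F^2\le pE[\|x\|^4J]=O(pn^2\nu)=o(\Gamma^2).$$

So (3.2) holds in probability with $(E\kappa,\Gamma)$ in place of $(\kappa,G)$. The argument for the first equality in (3.3) then gives $\tan\phi=(1+o_P(1))\|b\|/\Gamma$. Moreover,

$$\frac{R\sqrt{E\|b\|^2}}{\Gamma}\sim\sqrt{\frac{\pi_0}{\nu}}\le\frac{n+1}{s}.$$

Let $\gamma_0=\limsup\,(n+1)/s$. By Markov's inequality, for every $\gamma>\gamma_0$,

$$\liminf P(R\tan\phi\le\gamma)\ge1-\gamma_0^2/\gamma^2>0 .$$

In case (b), $\gamma_0<1$, which contradicts (5.2) with $S=SNR$. In case (c), $\gamma_0=0$, which contradicts (5.2) for every $S\asymp SNR$. $\square$
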